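\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}

\title{A computational impossibility theorem for\\ graph clustering quality functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a graph clustering quality function can satisfy the axioms of van Laarhoven and Marchiori and also be maximized efficiently.
We consider quality functions whose ranking of clusterings survives the contraction of groups of nodes, as multilevel methods such as Louvain require.
Every such function that satisfies the axioms is NP-hard to maximize.
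It is even NP-hard to place all but a small constant fraction of the nodes as an optimal clustering does, on graphs of degree four with a fixed finite set of weights.
So unless $\PP=\NP$, seven properties are incompatible: scale invariance, richness, monotonicity, locality, continuity, aggregation invariance and tractability.
The result is tight, since any six of them can be satisfied together.
In particular, we give a quality function that satisfies all of the original axioms and can be maximized exactly in polynomial time.
We also prove hardness without scale invariance, which covers adaptive scale modularity.
\end{abstract}

%==============================================================================
\section{Introduction}
%==============================================================================

\citet{Kleinberg2002} proved that no clustering function is at once scale invariant, rich and consistent.
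A well known way around this theorem is to put axioms on a quality function, and to cluster by maximizing that function.
\citet{Ackerman2008} showed that the axioms then become compatible.
\Citet{Laarhoven2014} carried this approach over to weighted graphs and added two axioms, locality and continuity.
They found that modularity \citep{Newman2004} violates two of their six axioms, and they repaired it by introducing adaptive scale modularity.

A quality function only yields a clustering method if its maximum can be found.
Van Laarhoven and Marchiori left this aside, and they asked how their axioms can be used to reason about quality functions and clustering algorithms.
Maximizing modularity is NP-hard \citep{Brandes2008}, but that is a fact about one formula.
It leaves open whether a better designed quality function would be easy to maximize.

In this paper we derive hardness from the axioms, without assuming any formula.
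We need one further property.
Self loops were admitted into the framework because the Louvain method \citep{Blondel2008} creates them when it contracts clusters into nodes.
Such a contraction is only justified if it preserves the ranking of the clusterings that remain possible.
We call this aggregation invariance.
Our main result is that \emph{every aggregation invariant quality function that satisfies the six axioms is NP-hard to maximize}.
As in Kleinberg's theorem, the impossibility disappears when any single requirement is dropped.

Section~\ref{sec:defs} fixes notation, and Section~\ref{sec:axioms} lists the properties.
In Section~\ref{sec:main} we prove the impossibility theorem.
The same construction shows that adaptive scale modularity is NP-hard to maximize, and that a change to two adjacent nodes can alter every cluster of the optimum.
Section~\ref{sec:scale} treats quality functions with a built-in scale.
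In Section~\ref{sec:tight} we show that none of the properties can be left out.

\subsection{Related Work}

Axiomatic work on graph clustering has mostly concerned the logical compatibility of properties.
\citet{Traag2011} introduced resolution-limit-free quality functions, and \citet{Laarhoven2014b} related these to locality and additivity.
\citet{Creusefond2015} gave a parameter-free quality function that satisfies the six axioms.
\citet{Browet2016} obtained impossibility theorems for quality functions from other forms of consistency and locality, while \citet{Willson2024} gave a satisfiable list of axioms for unweighted graphs.
Our structural properties are also satisfiable, and the obstruction is computational.
Consistency under aggregation is required explicitly by \citet{Traag2019}.

Hardness has usually been proved for one quality function at a time, for instance for normalized cut \citep{Shi2000}, for several single cluster measures \citep{Sima2006} and for modularity \citep{Brandes2008,DasGupta2013,Dinh2015}.
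\citet{Majumdar2026} studies the hardness of clustering under general utilities on metric spaces.
Our theorem concerns each individual function in a class defined by axioms, and we know of no earlier result of this kind for graph clustering quality functions.

We borrow several techniques.
Turning an ordinal independence property into a sum is a classical theme of measurement theory \citep{Debreu1960,Krantz1971}.
Our first reduction uses edge orientation gadgets like those for graph balancing \citep{Ebenlendr2014}.
Our second is a number partitioning reduction with two heavy nodes, in the spirit of the one for normalized cut.
The tractable examples use the algorithms of \citet{Cunningham1985}, extreme sets \citep{Nagamochi2008}, and dynamic programming over a hierarchy as in \citet{Pons2011}.

%==============================================================================
\section{Definitions and Notation}\label{sec:defs}
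%==============================================================================

A \emph{graph} $G=(V,E)$ consists of a finite non-empty set $V$ and a symmetric weight function $E:V\times V\to\RR_{\ge0}$.
The weight $E(i,i)$ is the \emph{loop} at $i$.
We write $\alpha G$ for $G$ with all weights multiplied by $\alpha$, and $G\sqcup H$ for a disjoint union.
A \emph{clustering} is a partition of $V$.
The \emph{within weight}, \emph{boundary} and \emph{volume} of $c\subseteq V$ are
\[
  w_c=\sum_{i,j\in c}E(i,j),\qquad b_c=\sum_{i\in c,\,j\notin c}E(i,j),\qquad v_c=w_c+b_c .
\]
The total weight between the clusters of $C$ is $\cut(C)=\frac12\sum_{c\in C}b_c$.

A \emph{quality function} $Q$ assigns a real number $Q(G,C)$ to each clustering $C$ of each graph $G$.
We write $C\succeq_G D$ if $Q(G,C)\ge Q(G,D)$, and call $C$ \emph{optimal} if this holds for all $D$.
Two quality functions are \emph{equivalent} if they give the same relation $\succeq_G$ on every graph.
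A quality function is \emph{trivial} if $\{V\}$ is optimal on every graph, or if the clustering into singletons is optimal on every graph.

For a surjection $\pi:V\to V'$, the \emph{contraction} $\pi G$ is the graph on $V'$ with weights
\[
  E'(a,a')=\sum_{i\in\pi^{-1}(a)}\ \sum_{j\in\pi^{-1}(a')}E(i,j).
\]
A clustering $C$ of $\pi G$ lifts to the clustering $\pi^{-1}C=\{\pi^{-1}(c)\mid c\in C\}$ of $G$, with the same within weights and boundaries.
We write $G/C$ for the contraction that sends each node to its cluster.

%==============================================================================
\section{Axioms for Quality Functions}\label{sec:axioms}
%==============================================================================

We start from the six axioms of \citet{Laarhoven2014}.

\begin{definition}[The six axioms]
A quality function $Q$ is
\begin{enumerate}
\item \emph{permutation invariant} if renaming nodes does not change its value;
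\item \emph{scale invariant} if $\succeq_G$ and $\succeq_{\alpha G}$ coincide for all $G$ and $\alpha>0$;
\item \emph{rich} if each partition $C\ne\{V\}$ of each set $V$ is the only optimal clustering of some graph on $V$;
\item \emph{monotonic} if $Q(G',C)\ge Q(G,C)$ whenever $G'$ is a \emph{$C$-consistent improvement} of $G$, meaning that no weight within a cluster of $C$ has decreased and no weight between clusters has increased;
\item \emph{local} if
\[ C_a\cup C_1\succeq_{G_1}D_a\cup C_1 \iff C_a\cup C_2\succeq_{G_2}D_a\cup C_2 \]
whenever $C_a,D_a$ partition a set $V_a$ whose nodes have the same incident edges and weights in $G_1$ and $G_2$, and $C_i$ partitions the remaining nodes of $G_i$, if any;
\item \emph{continuous} if $Q((V,E),C)$ is continuous in $E$ for all $V$ and $C$.
\end{enumerate}
\end{definition}

The same authors call $Q$ \emph{relatively monotonic} if $C\succeq_G D$ implies $C\succeq_{G'}D$ whenever $G'$ is a $C$-consistent improvement of $G$ and $G$ is a $D$-consistent improvement of $G'$.
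This follows from monotonicity, and it is all that our hardness results need.

\subsection{Aggregation Invariance}

Suppose that two clusterings both keep some group of nodes together.
Then the choice between them should not depend on whether the group is recorded as many nodes or as one node with a loop.

\begin{definition}[Aggregation invariance]
A quality function is \emph{aggregation invariant} if for all contractions $\pi G$ and all clusterings $C,D$ of $\pi G$, we have $C\succeq_{\pi G}D$ if and only if $\pi^{-1}C\succeq_G\pi^{-1}D$.
\end{definition}

Modularity, normalized and unnormalized cut, and adaptive scale modularity all have this property.
Quality functions that count nodes, such as the constant Potts model of \citet{Traag2011}, do not have it. They can be aggregated only if node sizes are stored alongside the graph.
Since $\pi$ may be a bijection, aggregation invariance already makes the ranking of clusterings permutation invariant.

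\subsection{Tractability}

\begin{definition}[Tractability]
A quality function is \emph{tractable} if some polynomial time algorithm returns an optimal clustering of any given graph with rational weights.
\end{definition}

Equivalent quality functions can have very different approximation ratios.
We therefore measure approximation by the number of misplaced nodes.
In the next definition $\epsilon>0$ is an absolute constant, which is fixed in Section~\ref{sec:reduction} and does not depend on $Q$.

\begin{definition}[Robust hardness]
A clustering of a graph with $n$ nodes is \emph{nearly optimal} if it coincides with some optimal clustering once at most $\epsilon n$ nodes are disregarded.
A quality function is \emph{robustly NP-hard} if there is a finite set $W$ of rationals such that finding a nearly optimal clustering is NP-hard on graphs with weights in $W$ in which each node is adjacent to at most four other nodes.
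\end{definition}

\subsection{Summary of Properties}

By the \emph{seven properties} we mean scale invariance, richness, monotonicity, locality, continuity, aggregation invariance and tractability.
Permutation invariance is not listed separately. Our negative results do not assume it, and all of our examples satisfy it.

%==============================================================================
\section{The Impossibility Theorem}\label{sec:main}
%==============================================================================

\begin{theorem}\label{thm:main}
A quality function that is scale invariant, relatively monotonic, local, continuous and aggregation invariant is either trivial or robustly NP-hard.
Hence, unless $\PP=\NP$, no quality function has all seven properties.
\end{theorem}

We do not assume that the quality function is smooth, or even computable.
The reduction depends on it only through two rational constants.

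\subsection{Cluster Scores}

A \emph{score} is a function $\phi:\RR_{\ge0}^2\to\RR$.
Given a score we write
\[
  Q_\phi(G,C)=\sum_{c\in C}\phi(w_c,b_c),\qquad h(v)=\phi(v,0).
\]
The score is \emph{admissible} if it is non-decreasing in $w$, non-increasing in $b$, and $\phi(0,0)\le0$.
For an admissible score we have $\phi(w,b)\le h(w)$ and $\phi(0,b)\le0$.

\begin{lemma}\label{lem:score}
Let $Q$ be relatively monotonic, local, continuous and aggregation invariant. Then one of the following holds.
\begin{enumerate}
\item[(a)] The clustering $\{V\}$ is optimal on every graph.
\item[(b)] For every graph $G$ and all sufficiently small $\alpha>0$, the only optimal clustering of $\alpha G$ consists of singletons.
\item[(c)] $Q$ is equivalent to $Q_\phi$ for a continuous admissible score, and $h(x)+h(y)>h(x+y)$ for some $x,y>0$.
\end{enumerate}
\end{lemma}

This lemma is proved in Appendix~\ref{app:score}.

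\subsection{Token Graphs}

We want to make clusters compete for nodes.
For this we need a cluster weight at which additional weight has diminishing returns, and at which merging clusters does not pay.

\begin{definition}[Operating point]
An \emph{operating point} of a score $\phi$ consists of rationals $s>0$ and $t\ge3s$ and a real $\mu\ge0$ such that, with $\phi^*=\phi(t,3s)$,
\begin{align}
  \phi(t+js,3s)&<\phi^*+\mu j &&\text{for all integers } j\ge-3,\ j\ne0,\label{eq:concave}\\
  h\bigl(k(t+6s)\bigr)&<k(\phi^*-3\mu) &&\text{for all integers } k\ge2.\label{eq:merge}
\end{align}
\end{definition}

A continuous score need not be concave on any interval.
We find an operating point by lowering a concave function onto it until the two touch.

\begin{lemma}\label{lem:point}
Let $\phi$ be continuous and admissible, and suppose that
\begin{equation}\label{eq:sublinear}
  h(x)/x>\limsup_{v\to\infty}h(v)/v\qquad\text{for some }x>0.
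\end{equation}
Then $\phi$ has an operating point.
\end{lemma}
\begin{proof}
Choose $\sigma$ strictly between the two sides of \eqref{eq:sublinear}.
As $h$ is non-decreasing, $\sigma>0$.
Let
\[
  r(w)=3-\frac1{1+w},\qquad R(w,b)=\frac{\phi(w,b)-\sigma w}{r(w)}.
\]
The function $r$ is strictly concave, with $2\le r<3$ and $0<r'\le1$.
The continuous function $R(\cdot,0)$ is non-positive at $0$, positive at $x$, and negative for large arguments.
So it has a maximum $\lambda>0$, and there is a $t_0>0$ with $R(w,0)<\lambda/2$ for $w<t_0$.
Also $R(w,b)\le R(w,0)$ for all $w$ and $b$.

For small rational $s>0$, let $t$ maximize $R(\cdot,3s)$ over $\{0,s,2s,\dots\}$, and let $\lambda_s\le\lambda$ be the maximum.
By continuity $\lambda_s\to\lambda$ as $s\to0$.
Hence $t\ge t_0\ge3s$ when $s$ is small.
The strictly concave function $g(w)=\sigma w+\lambda_s r(w)$ is at least $\phi(w,3s)$ on the multiples of $s$, with equality at $t$.
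So \eqref{eq:concave} holds with $\mu=sg'(t)$, and $0<\mu\le s(\sigma+\lambda)$.

For every $k\ge2$ we have
\[
  h\bigl(k(t+6s)\bigr)\le\sigma k(t+6s)+3\lambda\le k\bigl(\sigma t+6\sigma s+\tfrac32\lambda\bigr),
\]
whereas $\phi^*-3\mu\ge\sigma t+2\lambda_s-3\mu$.
For small $s$ this gives \eqref{eq:merge}, for all $k$ at once.
\end{proof}

\begin{definition}[Token graph]
Fix $s$ and $t$. A \emph{token graph} has two kinds of nodes, terminals and tokens, subject to the following rules.
\begin{itemize}
\item Each token has a \emph{size} $a\in\{1,3\}$. It is joined to two different terminals by edges of weight $as/2$, and it has no loop and no other edges.
\item Each terminal $i$ has a \emph{demand} $\tau_i\in\{0,1,2,3\}$, a loop of weight $t-s\tau_i$, and boundary $b_{\{i\}}=3s$. Terminals may be joined to each other.
\item The total size equals the total demand.
\end{itemize}
A clustering is \emph{exact} if each cluster consists of one terminal $i$ together with tokens adjacent to $i$ of total size $\tau_i$.
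\end{definition}

When a terminal takes an adjacent token, one edge leaves its boundary and an equally heavy edge enters it.
This is why we need no information on how $\phi$ varies with $b$, other than its direction.

\begin{lemma}\label{lem:token}
Let $\phi$ be admissible with operating point $(s,t,\mu)$.
If a token graph has an exact clustering, then its $Q_\phi$-optimal clusterings are precisely the exact ones.
\end{lemma}
\begin{proof}
For a cluster $c$, let $k_c$ be its number of terminals and $\tau_c$ their total demand.
If $k_c=1$, let $\ell_c$ be the total size of the tokens in $c$ that are adjacent to its terminal. Otherwise let $\ell_c=0$.
We claim that
\begin{equation}\label{eq:cluster}
  \phi(w_c,b_c)\le k_c\phi^*+\mu(\ell_c-\tau_c),
\end{equation}
with equality only if $k_c\le1$ and $\ell_c=\tau_c$.

If $k_c=0$, then $w_c=0$, so the score is at most $0$.
If $k_c=1$, then $w_c=t+s(\ell_c-\tau_c)$ and $b_c\ge3s$, and the claim follows from \eqref{eq:concave}.
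If $k_c\ge2$, then $w_c\le k_c(t+6s)$, because every edge has a terminal as an endpoint. Since $\tau_c\le3k_c$, the claim follows from \eqref{eq:merge}.

Let $m$ be the number of terminals.
In any clustering $\sum_c\ell_c\le\sum_c\tau_c$, so by \eqref{eq:cluster} the quality is at most $m\phi^*$.
An exact clustering attains this value.
Conversely, a clustering that attains it has $k_c\le1$ and $\ell_c=\tau_c$ for all $c$.
Then $\sum_c\ell_c$ is the total size, so each token lies with an adjacent terminal, and the clustering is exact.
\end{proof}

\subsection{The Reduction}\label{sec:reduction}

An instance of bounded three-dimensional matching has three disjoint sets of $q$ elements each, and a list of triples containing one element of each set.
Every element $x$ lies in $d_x\in\{1,2,3\}$ triples.
A matching is a set of disjoint triples.
Refining a result of \citet{Kann1991}, \citet{Petrank1994} proved that for some $\epsilon_0>0$ it is NP-hard to distinguish instances that have a matching of size $q$ from instances in which all matchings have size at most $(1-\epsilon_0)q$.
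We take $\epsilon=\epsilon_0/100$.

\begin{lemma}\label{lem:hard}
If $\phi$ is admissible and has an operating point, then $Q_\phi$ is robustly NP-hard.
\end{lemma}
\begin{proof}
Given an instance with $N\le3q$ triples, construct the following graph.
\begin{itemize}
\item For each triple $T$, take terminals $T$ and $T'$ of demand $3$, and a token $z_T$ of size $3$ between them.
\item For each element $x$, take terminals $x$ and $x'$ of demands $1$ and $d_x-1$, joined by an edge of weight $(3-d_x/2)s$.
\item For each $x\in T$, take a token of size $1$ between $x$ and $T$, and another between $x'$ and $T'$.
\end{itemize}
Every terminal has boundary $3s$, and the total size and total demand are both $9N$.
So this is a token graph.
It has $n=9N+6q\le33q$ nodes, each with at most four neighbors, and its weights come from a finite set determined by $s$ and $t$.

A matching of size $q$ gives an exact clustering.
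If $T$ is in the matching, then $T$ takes $z_T$ and $T'$ takes its three small tokens. Otherwise $T'$ takes $z_T$ and $T$ takes its three small tokens.
The remaining tokens go to the element terminals, of which $x$ receives one and $x'$ receives $d_x-1$.
Conversely, in an exact clustering each terminal $T$ takes either $z_T$ alone or all three of its small tokens, and each terminal $x$ takes exactly one token.
So the triples $T$ that share a cluster with $z_T$ form a matching of size $q$.

Now take a nearly optimal clustering.
Select the triples $T$ that share a cluster with $z_T$, and then discard each selected triple that meets another one. The result is always a matching.
Suppose that a matching of size $q$ exists.
By Lemma~\ref{lem:token}, the selection differs in at most $\epsilon n$ triples from some matching of size $q$.
Each wrongly selected triple meets at most three triples of that matching.
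So at least $q-3\epsilon n>(1-\epsilon_0)q$ triples remain.
The size of the result therefore distinguishes the two kinds of instances.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:score}.
In case (a) the quality function is trivial, and by scale invariance the same holds in case (b).

In case (c), assume $x\le y$, and let $\theta=x/(x+y)$ and $\rho(v)=h(v)/v$.
On the graph that consists of two unconnected nodes with loops $x$ and $y$, separating the nodes is strictly better than joining them.
By scale invariance this remains so for all multiples of that graph, which means that
\begin{equation}\label{eq:rho}
  \rho(v)<\theta\rho(\theta v)+(1-\theta)\rho\bigl((1-\theta)v\bigr)\qquad\text{for all }v>0.
\end{equation}
Consequently the maximum of $\rho$ on an interval $[1,N]$ is never attained at a point $v\ge1/\theta$.
So $\rho$ attains its supremum over $[1,\infty)$ at some $v_1\le1/\theta$.
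By \eqref{eq:rho}, $\rho$ is strictly larger at $\theta v_1$ or at $(1-\theta)v_1$.
This proves \eqref{eq:sublinear}, and Lemmas~\ref{lem:point} and~\ref{lem:hard} show that $Q$ is robustly NP-hard.

Finally, a rich quality function is not trivial, since $\{\{1,2\},\{3\}\}$ is the only optimal clustering of some graph.
\end{proof}

\subsection{Adaptive Scale Modularity}

Adaptive scale modularity is $Q_\phi$ for the score
\[
  \phi(w,b)=\frac{w}{M+\gamma v}-\Bigl(\frac{v}{M+\gamma v}\Bigr)^2,\qquad v=w+b.
\]
Theorem~\ref{thm:main} does not apply as stated. For $M>0$ the function is scale invariant only as a family, and for $M=0$ it has no continuous extension to clusters of volume zero.
The reduction applies all the same.

\begin{theorem}\label{thm:asm}
Adaptive scale modularity is robustly NP-hard for all $M\ge0$ and $\gamma\ge2$.
\end{theorem}
\begin{proof}
Let $M>0$. The score is continuous, non-increasing in $b$ and zero at the origin. Moreover
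\[
  \frac{\partial\phi}{\partial w}=\frac{(M+\gamma b)(M+\gamma v)-2Mv}{(M+\gamma v)^3}\ge0 ,
\]
so it is admissible.
The function $h$ is positive and bounded on $(0,\infty)$, which gives \eqref{eq:sublinear}.
Now apply Lemmas~\ref{lem:point} and~\ref{lem:hard}.

For $M=0$ we may use the equivalent score $w/(w+b)-1/\gamma$.
It is admissible if we read $0/0$ as $0$, a case that does not occur in token graphs.
Take $t=1$ and $\mu=3s^2/(1+3s)^2$.
Then \eqref{eq:concave} holds by strict concavity in $w$.
On $(0,\infty)$ the function $h$ is the positive constant $1-1/\gamma$, and $\phi^*-3\mu$ tends to this constant as $s\to0$.
So \eqref{eq:merge} holds for small $s$, and Lemma~\ref{lem:hard} applies.
\end{proof}

\subsection{Locality of the Optimum}

The motivation for locality is that editing one part of a network should not affect the clusters in distant parts.
Token graphs show that the optimum never has this property. No complexity assumption is needed here.

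\begin{theorem}\label{thm:far}
Let $Q$ be aggregation invariant and satisfy the six axioms.
Then there are arbitrarily long weighted cycles with loops, each with a unique optimal clustering, such that exchanging the loops of two adjacent nodes changes every cluster of the optimum.
\end{theorem}
\begin{proof}
The proof of Theorem~\ref{thm:main} provides an admissible score with an operating point.
Take terminals $0,\dots,m$, and a token $z_i$ of size $3$ between $i-1$ and $i$ for $1\le i\le m$.
Close the cycle with an edge of weight $3s/2$ between $m$ and $0$.
Give terminal $0$ demand $0$, and all others demand $3$.
The only exact clustering is $\{0\},\{z_1,1\},\dots,\{z_m,m\}$.
Exchanging the loops at $0$ and $m$ exchanges their demands, and then the only exact clustering is $\{0,z_1\},\dots,\{m-1,z_m\},\{m\}$.
By Lemma~\ref{lem:token} these are the unique optima.
\end{proof}

%==============================================================================
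\section{Quality Functions with a Scale}\label{sec:scale}
%==============================================================================

Many quality functions have a resolution parameter, and are not scale invariant once it is fixed.
Such a function may put every sufficiently heavy graph into one cluster, so that large token graphs are of no use.
A different reduction shows that a single instance of $h(x)+h(y)>h(x+y)$ already causes hardness.

\begin{theorem}\label{thm:scale}
Let $Q$ be relatively monotonic, local, continuous, aggregation invariant and tractable.
Unless $\NP\subseteq\PP/\mathrm{poly}$, either $\{V\}$ is optimal on every graph, or the optimum of every graph consists of singletons once its weights are scaled down far enough.
\end{theorem}

The proof is in Appendix~\ref{app:scale}.
The complexity assumption is non-uniform because the reduction reads the digits of two real constants that depend on $Q$.
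The second alternative does occur, as the function $\sum_c(1-b_c)$ of the next section shows.

%==============================================================================
\section{Tractable Quality Functions}\label{sec:tight}
%==============================================================================

\begin{theorem}\label{thm:tight}
Any six of the seven properties are satisfied by some permutation invariant quality function.
\end{theorem}

The functions are listed in Table~\ref{tbl:overview} and verified in Appendix~\ref{app:tight}.
Three of them need a definition:
\begin{align*}
  Q_{\text{size}}(G,C)&=\sum_{c\in C}\Bigl(\frac{w_c}{|c|}-4^{|c|}\,b_c\Bigr),\\
  Q_{\text{root}}(G,C)&=\sum_{c\in C}\bigl(2v_c^{1/3}-b_c^{1/3}\bigr),\\
  Q_{\text{strength}}(G,C)&=\exp\Bigl(-\frac{\cut(C)}{|C|-1}\Bigr)\ \text{ if }|C|\ge2,\qquad Q_{\text{strength}}(G,\{V\})=0.
\end{align*}
In particular $Q_{\text{size}}$ satisfies all six original axioms and is tractable, so these axioms alone do not imply hardness.
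Both $Q_{\text{size}}$ and $Q_{\text{root}}$ are built so that a cluster never gains by absorbing nodes that fail to reduce its boundary.
This rules out the competition for tokens on which our reduction relies.
The examples serve to mark the limits of Theorem~\ref{thm:main}, and we do not propose them for practical use.

%==============================================================================
\section{Conclusion and Open Questions}
%==============================================================================

\begin{table}[t]
\centering
\newcommand{\y}{$\checkmark$}
\newcommand{\n}{$-$}
\begin{tabular}{lccccccc}
 & \rotatebox{90}{Scale invariance} & \rotatebox{90}{Richness} & \rotatebox{90}{Monotonicity} & \rotatebox{90}{Locality} & \rotatebox{90}{Continuity} & \rotatebox{90}{Aggregation invariance} & \rotatebox{90}{Tractability}\\
\hline
$\sum_c(1-b_c)$              & \n&\y&\y&\y&\y&\y&\y\\
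$\sum_c w_c$                 & \y&\n&\y&\y&\y&\y&\y\\
$Q_{\text{root}}$            & \y&\y&\n&\y&\y&\y&\y\\
$Q_{\text{strength}}$        & \y&\y&\y&\n&\y&\y&\y\\
$\sum_c\mathbf 1[b_c=0]$     & \y&\y&\y&\y&\n&\y&\y\\
$Q_{\text{size}}$            & \y&\y&\y&\y&\y&\n&\y\\
$\sum_c\sqrt{w_c}$           & \y&\y&\y&\y&\y&\y&\n\\
\end{tabular}
\caption{A quality function for each choice of six properties. The dash in the last row assumes $\PP\ne\NP$.}
\label{tbl:overview}
\end{table}

Moving from clustering functions to quality functions removes Kleinberg's contradiction.
We have shown that for aggregation invariant quality functions on graphs a computational impossibility takes its place, and that each of the seven properties is needed for it.
No repair of modularity that satisfies the axioms and keeps its aggregation invariance can be maximized in polynomial time, unless $\PP=\NP$.

Our results concern worst case inputs, and the hard instances use weights and loops.
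It remains open whether hardness holds on simple unweighted graphs, and which of the functions $Q_\phi$ admit a constant factor approximation of the optimal value.
We also do not know whether $\PP\ne\NP$ suffices in Theorem~\ref{thm:scale}, or exactly which quality functions in its second alternative are tractable.

\appendix

%==============================================================================
\section{Proof of Lemma~\ref{lem:score} (Cluster Scores)}\label{app:score}
%==============================================================================

\paragraph{Step 1: an order on graphs.}
If an automorphism of $G$ exchanges two clusterings, then they tie. Indeed, aggregation invariance gives $C\succeq_G D$ if and only if $D\succeq_G C$.

For graphs $H,H'$ of the same total volume $v$, let $H\times H'$ be the graph on pairs of nodes in which $(i,i')$ and $(j,j')$ are joined with weight $E(i,j)E'(i',j')/v$, or with weight $0$ if $v=0$.
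The two projections contract it to $H$ and $H'$.
Write $H\succeq H'$ if, in $H\times H'$, the clustering by first coordinate is at least as good as the clustering by second coordinate.
We claim that
\begin{equation}\label{eq:quotient}
  C\succeq_G D\iff G/C\succeq G/D .
\end{equation}
Let $C_i$ and $D_i$ be the lifts of $C$ and $D$ to $G\times G$ along the $i$th projection.
The left side holds if and only if $C_1$ is at least as good as $D_1$.
Exchanging coordinates shows that $D_1$ ties with $D_2$.
Contracting $G\times G$ to $(G/C)\times(G/D)$ shows that $C_1$ is at least as good as $D_2$ if and only if the right side holds.

Any three graphs of equal volume are contractions of their product.
So by \eqref{eq:quotient}, $\succeq$ is a total preorder on the isomorphism classes of graphs of each volume. We write $\succ$ and $\sim$ for its strict part and its ties.
The product is continuous in $(H,H')$, also at $v=0$, since its weights are at most $v$.
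Hence $H\succ H'$ is an open condition among pairs of equal volume on fixed node sets.
Locality, applied to $H\times H'$ and $(H\times H')\sqcup K$, gives for every graph $K$
\begin{equation}\label{eq:cancel}
  H\succeq H'\iff H\sqcup K\succeq H'\sqcup K .
\end{equation}

\paragraph{Step 2: only loops and boundaries matter.}
Let $i,j,k,l$ be distinct nodes of $H$ with $E(i,j),E(k,l)\ge\delta$.
A \emph{switch} lowers these two weights by $\delta$, and raises $E(i,l)$ and $E(k,j)$ by $\delta$.
We show that the resulting graph $H'$ ties with $H$.

Form $G$ from $H$ by lowering the two weights, and adding a new node $x$ joined only to $j$ and a new node $y$ joined only to $l$, both with weight $\delta$.
Let $C$ have the clusters $\{i,x\},\{k,y\}$, let $D$ have the clusters $\{i,y\},\{k,x\}$, and let all other nodes be singletons.
Then $G/C\cong H$ and $G/D\cong H'$.
By locality, the comparison of $C$ and $D$ is unchanged if the other nodes form one cluster, and we may then contract that cluster.
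After this, exchanging $x$ and $y$ is an automorphism that exchanges the two clusterings. So $H\sim H'$.

The \emph{profile} of a graph is the multiset of the pairs $(w_{\{i\}},b_{\{i\}})$ of its nodes.
Let $K$ consist of two nodes $k,l$, joined by an edge whose weight is the volume of $H$.
In $H\sqcup K$, for each edge $ij$ of $H$ with $i\ne j$, switch half of its weight against $(k,l)$ and the other half against $(l,k)$.
In the end each node $i$ of $H$ has only its loop and edges of weight $b_{\{i\}}/2$ to $k$ and to $l$, and $E(k,l)$ has decreased by $\sum_i b_{\{i\}}/2$.
This graph depends only on the profile of $H$.
By \eqref{eq:cancel}, graphs with the same profile tie.

\paragraph{Step 3: real values.}
Let $A$ be the free abelian group on the isomorphism classes of connected graphs, and identify a graph with the sum of its components.
The differences $H-H'$ of graphs of equal volume form a subgroup $A_0$.
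Call $H-H'$ non-negative if $H\succeq H'$.
By \eqref{eq:cancel} this is independent of the representation and is preserved by addition.
Dividing $A_0$ by the ties gives a totally ordered abelian group $\Gamma$.
Let $z\in\Gamma$ be the class of a single node with loop $0$.

Suppose that $z>0$.
If all weights of a graph are zero, then a clustering with $k$ clusters contracts to $kz$.
So the singletons are its only optimal clustering, and continuity of $Q$ gives (b).
From now on assume that $z\le0$ and that (a) fails.

Fix $e>0$ in $\Gamma$, and let $\Gamma_e$ be the subgroup of elements whose absolute value is at most a multiple of $e$.
The pairs $(H,H')$ of equal volume on fixed sets of $k$ and $k'$ nodes form a convex cone.
For a fixed element $K-K'$ of $\Gamma$, the inequality $H-H'>K-K'$ means $H\sqcup K'\succ H'\sqcup K$. So it is an open condition on this cone, as is the reverse inequality.
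Therefore
\begin{equation}\label{eq:near}
  \text{each pair has a neighborhood on which $H-H'$ changes by less than $e$.}
\end{equation}
Thus the coset of $H-H'$ modulo $\Gamma_e$ is locally constant, and hence constant on the cone.
Evaluating it at zero weights gives
\begin{equation}\label{eq:coset}
  H-H'\in(k-k')z+\Gamma_e .
\end{equation}
Since (a) fails, $H\succ H'$ for some pair with $k\ge2$ and $k'=1$.
So $-a<(k-1)z\le z\le0$ for some $a\in\Gamma_e$, and hence $z\in\Gamma_e$.
By \eqref{eq:coset}, $\Gamma=\Gamma_e$. This holds for every $e>0$, that is, $\Gamma$ is Archimedean.

H\"older's theorem states that an Archimedean totally ordered group is isomorphic to an ordered subgroup of $\RR$ \citep[see][Chapter 2]{Krantz1971}.
So there is a homomorphism $u:A_0\to\RR$ such that $H\succeq H'$ if and only if $u(H-H')\ge0$.
Moreover $u(H-H')$ is continuous in $(H,H')$.
If $u$ takes arbitrarily small positive values, this is \eqref{eq:near}.
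Otherwise $\Gamma$ has a least positive element, and \eqref{eq:near} shows that $u(H-H')$ is locally constant.

\paragraph{Step 4: a continuous score.}
Since $\RR$ is divisible, $u$ extends to a homomorphism on $A$.
The extension may be discontinuous, and we repair this by averaging \citep[compare][]{deBruijn1951}.
Let $L_x$ be a single node with loop $x$.
The function $F(x,y)=u(L_x)+u(L_y)-u(L_{x+y})$ is continuous by Step 3, and it satisfies
\begin{equation}\label{eq:cocycle}
  F(x,y)+F(x+y,\xi)=F(x,y+\xi)+F(y,\xi).
\end{equation}
Put $I(x)=\int_0^1F(x,\xi)\,d\xi$ and $J(x)=\int_0^xF(\xi,1)\,d\xi$.
By \eqref{eq:cocycle} we have $F(x,\xi+1)-F(x,\xi)=F(x+\xi,1)-F(\xi,1)$, so
\[
  \int_0^1F(x,y+\xi)\,d\xi-I(x)=\int_0^y\bigl(F(x,\xi+1)-F(x,\xi)\bigr)d\xi=J(x+y)-J(x)-J(y).
\]
Integrating \eqref{eq:cocycle} over $\xi\in[0,1]$ now gives $F(x,y)=g(x)+g(y)-g(x+y)$ for the continuous function $g=I-J$.
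So $x\mapsto u(L_x)-g(x)$ is additive.
Subtract its value at the volume of $H$ from $u(H)$.
The new $u$ is still a homomorphism, it is unchanged on $A_0$, and $u(L_x)=g(x)$.
For $H$ of volume $v$ we have $u(H)=u(H-L_v)+g(v)$, which is continuous in $H$.

Let $B(w,b)$ consist of two nodes with loops $w$, joined by an edge of weight $b$. Define $\phi(w,b)=u(B(w,b))/2$.
This score is continuous, and $\phi(0,0)=u(L_0)\le0$.
The graphs $H\sqcup H$ and $\bigsqcup_i B(w_{\{i\}},b_{\{i\}})$ have the same profile, so $u(H)=\sum_i\phi(w_{\{i\}},b_{\{i\}})$.
By \eqref{eq:quotient}, $Q$ is equivalent to $Q_\phi$.

\paragraph{Step 5: admissibility.}
Fix $w,b,w',b'\ge0$.
Take nodes $x,y_1,y_2$ with loops $w,w',w'$, joined to a fourth node $o$ with weights $b,b',b'$. Add two nodes $i,j$ with no edges or loops.
The clusterings
\[
  C=\{\{x,i,j\},\{y_1\},\{y_2\},\{o\}\},\qquad D=\{\{x\},\{y_1,i\},\{y_2,j\},\{o\}\}
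\]
tie. Raise $E(i,j)$ to $\delta>0$.
By relative monotonicity $C$ is still at least as good as $D$, that is,
\[
  \frac{\phi(w',b'+\delta)-\phi(w',b')}{\delta}\le\frac{\phi(w+2\delta,b)-\phi(w,b)}{2\delta}.
\]
Let $\lambda_-(\delta)$ be the supremum of the left side and $\lambda_+(\delta)$ the infimum of the right side.
Both are finite, and $\lambda_-(\delta)\le\lambda_+(\delta)$.
A difference quotient is the average of two difference quotients with half the step.
So the intervals $[\lambda_-(2^{-k}),\lambda_+(2^{-k})]$ are nested, and they have a common point $\lambda$.

Replace $\phi(w,b)$ by $\phi(w,b)-\lambda(w+b)$.
This changes the quality of all clusterings of a graph by the same amount, and it keeps $\phi(0,0)$.
The new score is non-decreasing in $w$ and non-increasing in $b$ along steps of length $2^{-k}$, and by continuity along all steps. So it is admissible.

Finally, $h(x)+h(y)\le h(x+y)$ holds when $x=0$ or $y=0$.
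If it held for all $x,y>0$ as well, then $Q_\phi(G,C)\le\sum_c h(v_c)\le h(v_V)=Q_\phi(G,\{V\})$ for all $G$ and $C$, which is (a).
So (c) holds. \qed

%==============================================================================
\section{Proof of Theorem~\ref{thm:scale} (Quality Functions with a Scale)}\label{app:scale}
%==============================================================================

It suffices to show that in case (c) of Lemma~\ref{lem:score}, tractability implies $\NP\subseteq\PP/\mathrm{poly}$.
We reduce from subset sum, which is NP-complete \citep{Garey1979}.

By continuity we may assume that $v=x+y$ is rational.
Let $\Delta$ be the triangle of points $p=(p_1,p_2)\in\RR_{\ge0}^2$ with $p_1+p_2\le v$, and define
\[
  b(p)=\frac{v-p_1-p_2}{2},\qquad U(p)=\phi(p_1,b(p))+\phi(p_2,b(p))-h(v).
\]
In a graph of volume $v$, a clustering into two clusters with within weights $p$ has quality $h(v)+U(p)$ under $Q_\phi$.
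The function $U$ is continuous and non-decreasing in each coordinate.
It is at most $0$ when a coordinate vanishes, and it is positive at $(x,y)$.
So there is a point $p^0$ with $U(p^0)>0$ and $b(p^0)>0$.
Let $K=\{p\in\Delta\mid U(p)\ge U(p^0)\}$.

Choose a rational $\eta>0$ with $\eta v^2<b(p^0)$ and $8\eta v\le1$.
Let $p^*$ maximize
\[
  P(p)=b(p)+\eta(p_1-p_2)^2
\]
over the compact set $K$.
Then $p_1^*,p_2^*>0$ and $b(p^*)\ge b(p^0)-\eta v^2>0$.
Fix a rational $\delta_0>0$ with $2\delta_0<\min(p_1^*,p_2^*,b(p^*))$.

Now let positive integers $a_1,\dots,a_n$ with sum $A$ and an integer target $0\le\tau\le A$ be given. Put $\delta=\delta_0/A$.
Round the coordinates of $p^*$ upward to obtain a rational point $p$ with
\[
  b(p)>\delta_0,\qquad P(p)>P(p^*)-4\eta\delta^2 .
\]
As $P$ is Lipschitz, $O(1+\log A)$ binary digits of $p^*$ suffice. These digits are the only advice.
By monotonicity $p\in K$.
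Put $\alpha=1+4\eta(p_1-p_2)$ and $\beta=2-\alpha$, which both lie in $[\frac12,\frac32]$.
Expanding the square gives
\begin{equation}\label{eq:tangent}
  P(p_1+\xi\alpha,\ p_2-\xi\beta)=P(p)+4\eta\xi^2 .
\end{equation}

Build a graph with two terminals, with loops $p_1-\delta\alpha\tau$ and $p_2-\delta\beta(A-\tau)$.
For each $i$ add a node without a loop, joined to the terminals with weights $\delta\alpha a_i/2$ and $\delta\beta a_i/2$.
The loops are positive, and the volume so far is at most $p_1+p_2+2\delta_0<v$.
Join the terminals by an edge that brings the volume to $v$.

Suppose that the nodes in a set $S$ go with the first terminal and all others go with the second.
The within weights are then $(p_1+\xi\alpha,\,p_2-\xi\beta)$, where $\xi=\delta(\sum_{i\in S}a_i-\tau)$.
If $\xi=0$ this point is in $K$.
Otherwise $|\xi|\ge\delta$, so by \eqref{eq:tangent} its value of $P$ exceeds $P(p^*)$, and it is not in $K$.
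So this clustering has quality at least $h(v)+U(p^0)$ if and only if $S$ solves the instance.

Assume that a solution exists, and take any optimal clustering. Its quality is at least $h(v)+U(p^0)>h(v)$.
Clusters without a terminal have no within weight, so their scores are at most $0$.
Hence the terminals lie in different clusters, since otherwise the quality would be at most $h(v)$.
Let $Z$ be the union of the clusters without a terminal, and merge $Z$ into the terminal cluster to which it has the larger total weight.
This does not increase the boundary of that cluster or decrease its within weight, and it does not affect the other terminal cluster.
So the quality does not decrease, and the two resulting clusters give a solution.
Checking the set obtained in this way decides the instance. \qed

%==============================================================================
\section{Proof of Theorem~\ref{thm:tight} (Any Six Properties are Compatible)}\label{app:tight}
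%==============================================================================

All functions in Table~\ref{tbl:overview} are permutation invariant.
A sum of terms that depend only on $|c|$, $w_c$ and $b_c$ is local, and a function of the pairs $(w_c,b_c)$ is aggregation invariant.
The check marks for scale invariance, monotonicity and continuity can be read off from the formulas.
It remains to verify richness and tractability.

Let $C^*$ be the partition that we want to make the only optimum.
Its \emph{star graph} has one center in each cluster, which carries a loop and is joined to the other nodes of that cluster. All weights are $1$ unless stated otherwise.
We use two results of \citet{Cunningham1985}.
In polynomial time one can minimize $\cut(C)-\lambda|C|$ over all partitions, for given rational $\lambda>0$, and one can minimize $\cut(C)/(|C|-1)$ over all partitions with $|C|\ge2$.

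\paragraph{Without richness.}
For $\sum_cw_c$ the clustering $\{V\}$ is always optimal.

\paragraph{Without continuity.}
A cluster with $b_c=0$ is a union of connected components.
So the components form the only optimum of $\sum_c\mathbf 1[b_c=0]$, which is therefore rich and tractable.

\paragraph{Without tractability.}
Take $\sum_c\sqrt{w_c}$ on the star graph.
For a cluster $d$, the term $\sqrt{w_d}$ is at most the sum of $\sqrt{w_c}$ over the stars $c$ with center in $d$.
Equality requires that $d$ has at most one center and contains all of its star.
So $C^*$ is the only optimum.

\paragraph{Without scale invariance.}
The function $\sum_c(1-b_c)=|C|-2\cut(C)$ is tractable by the first result of Cunningham.
Suppose that a clustering $D$ of the star graph divides each star $c$ into $k_c$ parts.
Then $|D|\le\sum_ck_c$ and $\cut(D)\ge\sum_c(k_c-1)$, so the quality is at most $|C^*|-\sum_c(k_c-1)$.
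It equals $|C^*|$ only if no star is divided and $|D|=|C^*|$, that is, only if $D=C^*$.

\paragraph{Without locality.}
$Q_{\text{strength}}$ is tractable by the second result of Cunningham.
Let $k=|C^*|\ge2$. Give the edges of the stars weight $2|V|$, and join the centers in a cycle of unit edges, which for $k=2$ is one edge of weight $2$.
For $C^*$ the ratio $\cut(C)/(|C|-1)$ is $k/(k-1)\le2$.
A clustering that divides a star has ratio above $2$.
One that groups the stars into $j$ clusters, with $2\le j<k$, has ratio at least $j/(j-1)>k/(k-1)$.
As $\{V\}$ has the lowest quality, $C^*$ is the only optimum.

\paragraph{Extreme sets.}
The last two functions share an algorithm.
A non-empty set $c$ is \emph{extreme} if $b_d>b_c$ for all non-empty $d\subsetneq c$.
Singletons are extreme, and every extreme set lies within one connected component.
Any two extreme sets are disjoint or nested, and all of them can be listed in polynomial time \citep{Nagamochi2008}.
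So a sum over clusters can be maximized over the partitions into extreme sets by working upward from the singletons.
At each set, we compare the set itself with the union of the best partitions of its maximal extreme proper subsets.

Suppose that $c$ is not extreme.
Then it can be split into non-empty parts $c_1,c_2$ whose boundaries satisfy $b_1\le b_2$ and $b_1\le b$, where $b=b_c$.
Let $e$ be the weight between the parts. From $b=b_1+b_2-2e$ we get
\begin{equation}\label{eq:split}
  e\le b_1\le b,\qquad b_2\le b+b_1 .
\end{equation}
We show below that for both functions this split does not decrease the quality, and that it increases the quality if both parts have positive volume.
It follows that some optimal clustering consists of extreme sets.
It also follows that on a star graph with positive weights each optimal cluster lies within one star.

\paragraph{Without aggregation invariance.}
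Let $n=|c|\ge2$, and let $w_1,w_2$ be the within weights of the parts.
By \eqref{eq:split}, the split increases $Q_{\text{size}}$ by at least
\[
  \frac{w_1+w_2}{n-1}-3\cdot4^{n-1}b-\frac{w_1+w_2+2e}{n}+4^nb
  \ \ge\ \frac{w_1+w_2}{n(n-1)}+(4^{n-1}-1)\,b .
\]
This is non-negative, and it is positive unless $v_c=0$. So $Q_{\text{size}}$ is tractable.
In the star graph a whole star contributes a positive term.
A proper part $d$ of a star has $w_d/|d|<2$ and $b_d\ge1$, so it contributes a negative term.
Hence $Q_{\text{size}}$ is rich.

\paragraph{Without monotonicity.}
Write $p=1/3$. By concavity,
\begin{equation}\label{eq:power}
  (x+y)^p-y^p\le(2^p-1)\,x^p\qquad\text{for }0\le x\le y .
\end{equation}
Let $v_1,v_2$ be the volumes of the parts and $m=\min(v_1,v_2)$. Then $m\ge b_1$.
By \eqref{eq:split} and \eqref{eq:power},
\[
  v_1^p+v_2^p-v_c^p\ge(2-2^p)\,m^p,\qquad b_1^p+b_2^p-b^p\le2^pb_1^p\le2^pm^p .
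\]
So the split increases $Q_{\text{root}}$ by at least $(4-3\cdot2^p)\,m^p$, and $4-3\cdot2^p>0$.

For richness, give the edges of each star small weights $t_1>t_2>\dots>0$ that decrease so fast that $\sum_{j>i}t_j^p<2t_i/3$ for all $i$.
Choose the loop so that the star has volume $1$. The whole star then contributes $2$.
Suppose that some leaves are separated from the center, and that the heaviest of them has weight $t_i$.
The cluster of the center contributes at most $2(1-t_i)^p-t_i^p\le2-2t_i/3-t_i^p$.
A cluster $d$ of leaves has $b_d=v_d$ and contributes $v_d^p$, so these clusters together contribute at most $\sum_{j\ge i}t_j^p$.
The total is less than $2$. Hence $Q_{\text{root}}$ is rich.

For tractability we must also compare sums of cube roots exactly. We do this by showing that the sums are short.
Scale the weights to integers, and let the total volume be at most $2^L$, where $L\ge2$ is polynomial in the input size.
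Consider a cluster with $k\ge2$ nodes in an optimal clustering into extreme sets. Its nodes have positive volume.
Divide by the volume of the cluster, and let $x_1\ge\dots\ge x_k\ge2^{-L}$ be the resulting node volumes.

For $2\le i<k$, split off nodes $i$ and $i+1$ as two singletons, and put $T=x_i+x_{i+1}$.
By \eqref{eq:power}, the singletons contribute at least $x_i^p+x_{i+1}^p\ge T^p+(2-2^p)x_{i+1}^p$.
The rest of the cluster loses volume $T$ and gains at most $T$ in boundary, so its term decreases by at most $2T+T^p$.
By optimality $(2-2^p)x_{i+1}^p\le2T\le4x_i$, and so $x_{i+1}\le216\,x_i^3$.
Since $x_i\le1/i$, this gives $x_{i+1}\le x_i^2$ for $i\ge216$.
Together with $x_k\ge2^{-L}$ it follows that $k\le216+\log_2L$.

We may therefore restrict the dynamic program to extreme sets of at most this size.
Each comparison asks for the sign of an integer combination, with bounded coefficients, of $O(\log L)$ cube roots of integers of size at most $2^L$.
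This number is an algebraic integer of degree $3^{O(\log L)}=L^{O(1)}$, and its conjugates have absolute value $2^{O(L)}$.
If it is not zero, its norm is a non-zero integer, so its absolute value is at least $2^{-L^{O(1)}}$.
Polynomially many digits therefore determine the sign, and $Q_{\text{root}}$ is tractable. \qed

\end{document}
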